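# Vertex Enumeration Is Essentially Optimal for Exact Inference in Ternary Credal Polytrees, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We present tight lower bounds for exact inference in credal networks with strong independence and separately specified credal sets. Any such inference can be produced by examining the $N$ ways of selecting one vertex from each local credal set. In polytrees with binary variables, polynomial time suffices. We show that, under the Strong Exponential Time Hypothesis (SETH), no algorithm handles all polytrees with at most *ternary* variables in time $N^{1-\varepsilon}$ times a polynomial in the input size, for any $\varepsilon>0$. This holds even when the only imprecise assessments are $k$ intervals at binary roots, or $k$ intervals at observed leaves; in both cases one node has $O(\log k)$ parents. We then show that the number of parents must grow. With at most $d\ge2$ parents per node the exponent of $N$ can be reduced to $1-1/(d+2)$, and under SETH the best exponent tends to one as $d$ grows.

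## 1 INTRODUCTION

A *credal network* attaches sets of probability distributions to the nodes of a directed acyclic graph. Under strong independence, a lower probability is attained by selecting a vertex from each of these sets. The number $N$ of selections is usually enormous, and exact algorithms are judged by how many of them they avoid.

Rocha and Cozman [16] introduced *separable variable elimination* to avoid as many as possible. Their algorithm is polynomial in polytrees with binary variables. They also argued that polytrees with few values per variable are favorable, because convex hulls are then needed only in low dimension. In one test, with two ternary variables, they examined 3490 out of more than a billion candidates.

We ask how much of this gain can be guaranteed by any algorithm once ternary variables are allowed. The problem is NP-hard [13], but that leaves room for very large gains. In fact, the instances built in [13] can be decided in about $\sqrt N$ steps.

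In Sections 2 and 3 we state the problem and review existing results. In Section 4 we convert a Boolean formula into a polynomial with few arguments, in such a way that each Boolean variable affects only one argument. In Section 5 we evaluate this polynomial with ternary polytrees. Assuming the Strong Exponential Time Hypothesis, we rule out a cost of $N^{1-\varepsilon}$, for every $\varepsilon>0$, in three settings:

- networks with $k$ intervals at the roots, no evidence, and one node with $O(\log k)$ parents (Theorem 1);
- networks with $k$ intervals at observed leaves and only $O(\log k)$ ternary variables (Theorem 2);
- networks formed by a constant number of ternary roots, with large credal sets, and a common child (Theorem 3).

The constants depend on $\varepsilon$. In Section 6 we show that a power of $N$ *can* be saved in ternary polytrees whenever the number of parents is bounded (Theorem 4).

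Under the hypothesis, then, the worst-case cost of exact inference in polytrees goes from polynomial with two values to essentially full enumeration with three.

## 2 CREDAL NETWORKS AND THE COST OF ENUMERATION

A credal network has a variable $X_i$ at each node of a directed acyclic graph. For each value $\pi_i$ of the parents $\Pi_i$ it has a *local credal set* $K(X_i|\Pi_i=\pi_i)$. Each local set is a polytope of distributions, given by the list of its rational vertices. A local set with one vertex is *precise*.

The local sets are *separately specified*: any choice of one vertex from each of them is allowed. We call such a choice a *selection*. Every selection defines a Bayesian network, and the *strong extension* is the convex hull of the resulting joint distributions. We write $N$ for the number of selections and $S$ for the length of the input in bits. All tables are written out in full and count towards $S$.

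A *polytree* is a network whose underlying undirected graph is a tree. We call it *ternary* if no variable has more than three values.

Let $\mathbf e$ be evidence that has positive probability under every selection. The lower probability $\underline P(X_q=x_q|\mathbf e)$ in the strong extension is the minimum of $P(X_q=x_q|\mathbf e)$ over all selections [6, 16].

**Definition 1** *The* threshold problem *is to decide whether $\underline P(X_q=x_q|\mathbf e)<\rho$, given a network, a query, evidence, and a rational number $\rho$.*

Enumeration solves this problem in polytrees in time $N\cdot S^{O(1)}$. Lower bounds for the threshold problem apply to every algorithm that computes lower probabilities exactly.

A *$w$-CNF formula* is a conjunction of clauses with at most $w$ literals each. The *Strong Exponential Time Hypothesis* (SETH) states that there is no $\delta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas with $n$ variables can be decided in time $O(2^{(1-\delta)n})$ [10].

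A *$(w,\Delta)$-formula* is a $w$-CNF formula in which each variable occurs in at most $\Delta$ clauses. We assume that no clause is empty or mentions a variable twice. We use the following result.

**Sparsification Lemma** [11, 1] *For every $w$ and $\eta>0$ there is a $\Delta$ with the following property. Any $w$-CNF formula with $n$ variables can be rewritten, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ $(w,\Delta)$-formulas on the same variables.*

All logarithms are to base two.

## 3 EXISTING ALGORITHMS AND HARDNESS RESULTS

The 2U algorithm of Fagiuoli and Zaffalon solves binary polytrees in polynomial time [6]. Rocha and Cozman recover this bound with separable variable elimination, and also show that only two vertices of each local set matter at an observed leaf [16]. Branch-and-bound methods for polytrees were developed in [17]. Mauá, de Campos and Zaffalon give a fully polynomial approximation scheme for bounded treewidth and a bounded number of values [14].

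When variables may have many values, satisfiability can be encoded directly in a polytree, as done by Park and Darwiche for MAP [15] and by de Campos and Cozman for credal networks [4]. These encodings use variables with one value per clause, so they say nothing about low dimension.

The closest work is by Mauá, de Campos, Benavoli and Antonucci [13]. They prove NP-hardness for ternary polytrees without evidence, and for trees with evidence and a single ternary variable. Both reductions start from the Partition problem with $k$ numbers and produce at least $2^k$ selections. Partition can be solved in about $2^{k/2}$ steps [9], so these reductions cannot establish an exponent of $N$ above $1/2$. We know of no previous result that excludes a cost of $\sqrt N\,S^{O(1)}$ for ternary polytrees. The branches of our networks have the two shapes used in [13], with different tables.

We also borrow from lower bounds in computational geometry. Williams [19] and Chen [3] pack many bits into one integer, so that one multiplication performs many conjunctions, and then enumerate the acceptable results. Chen does this with the Chinese Remainder Theorem and shows how to compose such packings. Saha, Xu and Ye obtain better packings from number fields of bounded root discriminant [18]. Propositions 2 and 3 below adapt these ideas to products of more than two factors.

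Those reductions map half of a truth assignment to a vector with many coordinates. A ternary variable cannot hold such a vector. Nor can the coordinates be spread over several parents of a node, because in a polytree the parents depend on disjoint sets of choices. Proposition 1 is the step that overcomes this difficulty.

## 4 FROM CLAUSES TO A SINGLE POLYNOMIAL

Let $v=(v_{ij})$ be an $s\times r$ array of vectors in $\{0,1\}^L$, and let $\psi$ map such vectors to integers. Define

$$[v]=\sum_{i=1}^s\prod_{j=1}^r v_{ij},\qquad \psi[v]=\sum_{i=1}^s\prod_{j=1}^r\psi(v_{ij}).$$

Vectors are multiplied coordinatewise, so $[v]\in\{0,\dots,s\}^L$.

**Definition 2** *An* $(r,s)$-code *of length $L$ and range $M$ is a map $\psi:\{0,1\}^L\to\{0,\dots,M-1\}$, together with a set $Z\subseteq\{0,\dots,sM^r-1\}$, such that for every array $v$ we have $[v]=0$ if and only if $\psi[v]\in Z$.*

Padding with zeros turns a code into one of any smaller length.

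The next result divides the variables of a formula into $d$ groups and summarizes each group by *one* integer. The length of the code that it needs is only of order $n/d$. Given $w$, $\Delta$, $n$ and $d>w\Delta$, put

$$h=w\Delta,\qquad b=\lceil n/(d-h)\rceil,\qquad L=hb,\qquad r=w+1. \tag{1}$$

Let $s$ be the number of nonempty subsets of $\{1,\dots,d\}$ with at most $w$ elements. Then $s\le d^w$. If $d\ge4h$ and $n\ge 2d$, we also have

$$b\le 2n/d,\qquad L\le 2hn/d. \tag{2}$$

**Proposition 1** *Let $\varphi$ be a $(w,\Delta)$-formula with variables $x_1,\dots,x_n$, and let $(\psi,Z)$ be an $(r,s)$-code of length $L$ and range $M$. In time polynomial in $n$, $s$ and $\log M$, given the ability to evaluate $\psi$, one can construct:*

- *a partition of the variables into groups $G_1,\dots,G_d$ of size at most $b$, some possibly empty;*
- *vectors $u_i(x)\in\{0,1\}^L$, each coordinate of which is $0$, $x_j$ or $1-x_j$ for some $x_j\in G_i$;*
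- *a multilinear polynomial $F(t_1,\dots,t_d)$ with coefficients in $\{0,\dots,M^r\}$;*

*such that $x$ satisfies $\varphi$ if and only if $F(t_1(x),\dots,t_d(x))\in Z$, where $t_i(x)=\psi(u_i(x))$.*

*Proof.* Each variable shares a clause with fewer than $h$ others. We can therefore divide the variables greedily into $h$ classes so that no clause has two variables in one class. Cut each class into as few groups of size at most $b$ as possible. This gives at most $n/b+h\le d$ groups.

Say that a clause *touches* the groups of its variables. A clause touches at most $w$ groups, and a group is touched by at most $\Delta b$ clauses. Hence we can greedily color the clauses with $w\Delta b=L$ colors so that clauses touching a common group get different colors.

Let coordinate $\ell$ of $u_i(x)$ be $1$ exactly when a clause of color $\ell$ touches $G_i$ and its literal in $G_i$ is false. There is at most one such clause and one such literal, so the coordinate has the required form.

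For $\tau\subseteq\{1,\dots,d\}$ with $1\le|\tau|\le w$, let $\chi_\tau\in\{0,1\}^L$ indicate the colors of the clauses that touch exactly the groups in $\tau$. Coordinate $\ell$ of

$$\sum_\tau\chi_\tau\prod_{i\in\tau}u_i(x)$$

is then the number of violated clauses of color $\ell$. Complete each term to $r$ factors with the all-ones vector $\mathbf 1$. Definition 2 gives the result with

$$F(t)=\sum_\tau\psi(\chi_\tau)\,\psi(\mathbf 1)^{w-|\tau|}\prod_{i\in\tau}t_i.$$

QED

Our first code is Chen's basic packing [3], without the final modular reduction. Omitting that reduction makes each $t_i$ an affine function of $x$.

**Proposition 2** *Let $P_1,\dots,P_L$ be distinct primes larger than $s$, with product $Q$. Let $e_\ell\in\{0,\dots,Q-1\}$ be congruent to $1$ modulo $P_\ell$ and to $0$ modulo the other primes. Then the map $\psi(u)=\sum_\ell u_\ell e_\ell$, with the multiples of $Q$ below $sM^r$ as $Z$, is an $(r,s)$-code of range $M=LQ$.*

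*Proof.* Modulo $P_\ell$, the integer $\psi[v]$ equals coordinate $\ell$ of $[v]$. That coordinate lies between $0$ and $s<P_\ell$. QED

**Example 1** Consider $(x_1\vee x_2)\wedge(\neg x_2\vee x_3)\wedge(\neg x_3\vee x_4)\wedge(\neg x_4\vee\neg x_1)$, with one variable per group. Give one color to the first and third clauses, and another to the second and fourth. No count exceeds two, so the primes $3$ and $5$ suffice here, with $e_1=10$ and $e_2=6$. We obtain $t_i=10-4x_i$ for $i=1,2,4$, and $t_3=6+4x_3$. The formula is satisfied exactly when $15$ divides

$$F=10(t_1t_2+t_3t_4)+6(t_2t_3+t_4t_1).$$

Note that one prime serves several clauses, and that the coefficients tell each product which residues to inspect.

Proposition 2 spends order $\log L$ bits per coordinate. For a constant number of groups we need a code that spends a constant number of bits.

**Proposition 3** *For every $r$ there is a constant $B$ such that the following holds for infinitely many primes $p$ and every fixed $s<p$. For all large $L$, an $(r,s)$-code of length $L$ with $sM^r\le p^{BL}$ can be constructed in time $2^{o(L)}$. After that, $\psi$ and membership in $Z$ can be computed in time polynomial in $L$.*

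The proof is in Appendix A. This proposition is used only for Theorem 3.

## 5 LOWER BOUNDS FOR TERNARY POLYTREES

A ternary distribution has two degrees of freedom, which is enough to store a number and its square.

**Definition 3** *Fix rational functions $f_0,f_1,f_2$ on $\{0,1,2\}$. A distribution of a ternary variable $U$* carries *the number $t$ if, for some $\lambda>0$, we have $E[f_\nu(U)]=\lambda t^\nu$ for $\nu=0,1,2$.*

**Example 2** For small $\sigma>0$, the distribution

$$p_\sigma(t)=\left(\tfrac13+\sigma t,\ \ \tfrac13+\sigma t^2,\ \ \tfrac13-\sigma t-\sigma t^2\right)$$

carries $t$ with $\lambda=1$. The functions are

$$f_0^\sigma=1,\qquad f_1^\sigma(u)=\frac{I(u=0)-1/3}{\sigma},\qquad f_2^\sigma(u)=\frac{I(u=1)-1/3}{\sigma},$$

where $I$ is the indicator function. These distributions lie on a parabola. Any finite set of them is therefore the vertex set of its convex hull, and redundancy elimination removes none of them.

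A single precise node can now test a polynomial equation.

**Proposition 4** *Let $U_1,\dots,U_d$ be ternary variables with functions $f_{i,0},f_{i,1},f_{i,2}$. Let $F$ be a multilinear integer polynomial and $z$ an integer. In time polynomial in $3^d$ and the length of these data, one can construct a precise table for a binary child $W$ of $U_1,\dots,U_d$, with entries in $[1/4,3/4]$, that has the following property. Whenever the $U_i$ are independent and carry numbers $t_i$,*

$$P(W=1)<1/2\quad\text{if and only if}\quad|F(t)-z|<1/2.$$

*Proof.* The polynomial $H(t)=(F(t)-z)^2-1/4$ has degree at most two in each argument. Write $H(t)=\sum_\nu H_\nu\prod_it_i^{\nu_i}$, where $\nu$ ranges over $\{0,1,2\}^d$. Put

$$J(u)=\sum_\nu H_\nu\prod_if_{i,\nu_i}(u_i),\qquad P(W=1|u)=\tfrac12+\kappa J(u),$$

with $\kappa=1/(4+4\max_u|J(u)|)$. Independence gives $P(W=1)=1/2+\kappa H(t)\prod_i\lambda_i$. QED

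In each of the three theorems below, the query is $W=1$ and the threshold is $1/2$. The theorems differ in how the numbers $t_i(x)$ reach the parents of $W$. Their proofs are in Appendix A.

### 5.1 INTERVALS AT THE ROOTS

The pair $(t+a,(t+a)^2)$ is an affine function of $(t,t^2)$. A chain of ternary variables can therefore accumulate $t_i(x)$ one term at a time. This leads to our main result.

**Theorem 1** *Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that no algorithm solves the threshold problem in time $N^{1-\varepsilon}S^{O(1)}$ on the ternary polytrees with these properties:*

- *there is no evidence, and every local probability is at least $1/4$;*
- *there are $k$ binary roots with $P(X_j=1)\in[1/3,2/3]$, and all other local sets are precise, so that $N=2^k$;*
- *the query variable has at most $C\log k$ parents, and every other variable has at most two.*

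The same construction shows that, under SETH, marginal MAP over $k$ binary variables in ternary Bayesian polytrees cannot be solved in time $2^{(1-\varepsilon)k}S^{O(1)}$.

### 5.2 TERMINAL EVIDENCE

The result of Rocha and Cozman on observed leaves [16, Theorem 2] retains two candidates per local set. We show that no power of the resulting number of candidates can be saved, even if almost all variables are binary.

**Theorem 2** *Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that no algorithm solves the threshold problem in time $N^{1-\varepsilon}S^{O(1)}$ on the polytrees with these properties:*

- *all local probabilities are positive;*
- *the only imprecise local sets are $k$ intervals $[1/3,2/3]$ at observed binary leaves, so that $N=2^k$;*
- *at most $C\log k$ variables are ternary, and all others are binary;*
- *the parents of the query variable are the ternary variables, and every other variable has at most one parent.*

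### 5.3 A FIXED NUMBER OF PARENTS

A *$d$-star* consists of $d$ ternary roots and their common child, which is binary and precise. There is no evidence. For $d=3$ this is the graph of [16, Example 5]. When the credal sets at the roots may have many vertices, a constant number of parents already defeats any given power saving.

**Theorem 3** *Assume SETH. For every $\varepsilon>0$ and $c\ge1$ there is a $d$ such that no algorithm solves the threshold problem on $d$-stars in time $O(N^{1-\varepsilon}S^c)$.*

The roots can also be collected one at a time by a chain of deterministic nodes. The same conclusion therefore holds for polytrees with at most two parents per node and at most $3^d$ values per variable.

## 6 AN ALGORITHM FOR BOUNDED IN-DEGREE

The number of parents in Theorem 3 must grow as $\varepsilon$ decreases, and the number in Theorems 1 and 2 cannot be an absolute constant. To see this, we combine separability with the meet-in-the-middle idea of Horowitz and Sahni [9].

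**Algorithm: Enumeration with one part left out**

- Find a node of the factor graph whose removal leaves branches with at most $\sqrt N$ selections each.
- Among this node and its branches, set aside the part with the most selections, and enumerate the selections of the rest.
- If the part set aside is the node, optimize its local sets one at a time. If it is a branch, find its best message by searching a precomputed convex hull.

**Theorem 4** *There is an absolute constant $c_0$ such that, for every $d\ge2$, lower probabilities in ternary polytrees with at most $d$ parents per node can be computed exactly in time $O(N^{1-1/(d+2)}S^{c_0})$.*

The proof is in Appendix A. Fix any exponent $c\ge c_0$ on $S$, and consider the best exponent of $N$ for ternary polytrees with at most $d$ parents per node. By Theorem 4 it is less than one for every $d$. By Theorem 3, under SETH, it tends to one as $d$ grows.

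## 7 CONCLUSION

We have shown that

- under SETH, exact inference in ternary polytrees of unrestricted in-degree admits no power saving over enumeration;
- this remains true with $k$ intervals only at the roots, or only at observed leaves, when one node has $O(\log k)$ parents;
- every fixed bound on the number of parents gives a power saving, but under SETH its exponent vanishes as the bound grows.

These are worst-case statements about exact inference. Our networks use long rational numbers, and their lower probabilities can be exponentially close to the threshold. They do not preclude good approximations or good performance on typical networks.

Two questions remain open. We do not know the best exponent for ternary polytrees with two parents per node. We also do not know whether a number of parents that depends only on $\varepsilon$ would suffice in Theorem 1. The code of Proposition 3 need not be linear, and for this reason Theorem 3 uses large local sets.

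## A PROOFS

**Theorem 1** Suppose that for some $\varepsilon\in(0,1)$ such an algorithm exists for every $C$. Fix $w$, put $\eta=\varepsilon/4$, and take $\Delta$ from the Sparsification Lemma. Let $\varphi$ be a $(w,\Delta)$-formula with a large number $n$ of variables.

*The polynomial.* Use the parameters (1) with $d=\lceil(8rh/\eta)\log n\rceil$. For large $n$, the bounds (2) hold, we have $s\le n$ and $L\le n$, and there are at least $n$ primes in $(n,n^2]$. Apply Proposition 2 to $L$ of these primes. Then $M\le n^{3L}$, and

$$|Z|\le sM^r\le n^{4rL}\le2^{8rhn(\log n)/d}\le2^{\eta n}.$$

Proposition 1 gives a polynomial $F$ and affine functions

$$t_i(x)=a_{i0}+\sum_{x_j\in G_i}a_jx_j. \tag{3}$$

All coefficients are integers with $O(n)$ bits. The formula is satisfiable if and only if $F(t(x))=z$ for some $z\in Z$ and some $x\in\{0,1\}^n$. We build one network for each $z\in Z$. Let

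$$A=1+\sum_i|a_{i0}|+\sum_j|a_j|.$$

*The branches.* Consider one group. Rename its variables $x_1,\dots,x_g$ and its constant term $a_0$. Put $\sigma_j=(120A^2)^{-j-1}$. Create binary roots $X_1,\dots,X_g$ with $P(X_j=1)\in[1/3,2/3]$, and ternary nodes $V_0,\dots,V_g$.

The root $V_0$ has distribution $p_{\sigma_0}(a_0)$. For $j\ge1$, the parents of $V_j$ are $V_{j-1}$ and $X_j$. Write $\xi=3X_j-1$, and let $f_1,f_2$ be the functions of Example 2 at scale $\sigma_{j-1}$, evaluated at $V_{j-1}$. Define

$$P(V_j=0|V_{j-1},X_j)=\tfrac13+\sigma_j\,(f_1+a_j\xi),$$

$$P(V_j=1|V_{j-1},X_j)=\tfrac13+\sigma_j\,(f_2+2a_j\xi f_1+a_j^2\xi),$$

and give the remaining mass to $V_j=2$.

We have $|f_1|,|f_2|\le1/\sigma_{j-1}$ and $|\xi|\le2$. The two expressions in parentheses are thus at most $3A^2/\sigma_{j-1}$ and $7A^2/\sigma_{j-1}$ in absolute value. All three probabilities are then at least $1/3-10/120=1/4$. The entries of $p_{\sigma_0}(a_0)$ are also at least $1/4$.

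A selection sets $P(X_j=1)=(1+x_j)/3$ with $x_j\in\{0,1\}$, so that $E[\xi]=x_j$. Suppose that $V_{j-1}$ has distribution $p_{\sigma_{j-1}}(t)$. As $X_j$ is independent of $V_{j-1}$, the two expressions in parentheses have expectations

$$t+a_jx_j\qquad\text{and}\qquad t^2+2a_jx_jt+a_j^2x_j=(t+a_jx_j)^2.$$

Hence $V_j$ has distribution $p_{\sigma_j}(t+a_jx_j)$. By induction, the last node $U_i=V_g$ carries $t_i(x)$ for the functions of Example 2 at scale $\sigma_g$.

*The query.* Add the common child $W$ from Proposition 4. The branches are disjoint, so the network is a polytree and the $U_i$ are independent under every selection. Since $F(t(x))-z$ is an integer, $\underline P(W=1)<1/2$ if and only if $F(t(x))=z$ for some $x$.

The network has the stated form, with $k=n$ and $C=8rh/\eta+1$. As $3^d=n^{O(1)}$, it has polynomial size and can be built in polynomial time.

*The cost.* Any $w$-CNF formula yields at most $2^{\eta n}$ sparse formulas, and each of these yields at most $2^{\eta n}$ networks. We can thus decide satisfiability in time

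$$2^{2\eta n}\,2^{(1-\varepsilon)n}\,n^{O(1)}=2^{(1-\varepsilon/2)n}\,n^{O(1)}.$$

This holds for every $w$, contradicting SETH.

For the remark on marginal MAP, give the $X_j$ uniform distributions and take $\xi=X_j$. Then $\max_xP(X=x,W=0)>2^{-n-1}$ if and only if $F(t(x))=z$ for some $x$. QED

**Theorem 2** Take $d$, $F$, $Z$, $A$ and the functions (3) from the previous proof. Only the branches change. Let $\Gamma$ be one plus the sum of the coefficients of $F$, and put

$$\theta=\frac1{10\,\Gamma d\,(2A)^{d+2}},\qquad\mu_j=1+\theta a_j\in[0.9,1.1].$$

Each $U_i$ is now a uniformly distributed root with values $0,1,2$. For each $x_j\in G_i$, add binary nodes $U_i\to Y_j\to E_j$ with

$$P(Y_j=1|U_i=u)=\tfrac54\mu_j^u-1,$$

$$P(E_j=1|Y_j=0)=\tfrac13,\qquad P(E_j=1|Y_j=1)\in\left[\tfrac13,\tfrac23\right].$$

The first of these numbers lies in $(0,1)$, because $0.81\le\mu_j^u\le1.21$. The evidence is $E_j=1$ for all $j$.

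A selection sets $P(E_j=1|Y_j=1)=(1+x_j)/3$ with $x_j\in\{0,1\}$. It follows that

$$P(E_j=1|U_i=u)=\tfrac13\left(\tfrac54\mu_j^u\right)^{x_j}.$$

Given the evidence, the $U_i$ are independent. The distribution of $U_i$ is proportional to $(1,y_i,y_i^2)$, where $y_i=\prod_{x_j\in G_i}\mu_j^{x_j}$.

Let $f_{i,\nu}(u)$ be the coefficient of $y^u$ in the polynomial $(a_{i0}+(y-1)/\theta)^\nu$. For these functions, the posterior distribution of $U_i$ carries

$$\tilde t_i=a_{i0}+(y_i-1)/\theta,$$

with $\lambda_i=1/(1+y_i+y_i^2)$.

Expanding the product $y_i$ gives

$$|\tilde t_i-t_i(x)|\le\frac{\exp(\theta A)-1-\theta A}{\theta}\le\theta A^2\le1.$$

Both $\tilde t$ and $t(x)$ therefore lie in $[-2A,2A]^d$. On this cube each partial derivative of $F$ is at most $\Gamma(2A)^d$ in absolute value. Consequently

$$|F(\tilde t)-F(t(x))|\le d\,\Gamma(2A)^d\,\theta A^2\le1/10.$$

So $|F(\tilde t)-z|<1/2$ if and only if $F(t(x))=z$.

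Add the child $W$ from Proposition 4, and apply that proposition to the posterior distributions. We find that $\underline P(W=1|\mathbf e)<1/2$ if and only if $F(t(x))=z$ for some $x$. The network has the stated form with $k=n$, and it can be built in polynomial time. The calculation of the cost is unchanged. QED

**Proposition 3** We use two known facts.

*(i) Towers of number fields.* There are a constant $R$, an infinite set of primes $\mathcal P$, and a totally real number field of each degree $D=1,2,4,\dots$ with discriminant at most $R^D$, such that every prime of $\mathcal P$ splits completely in all of these fields. This follows from a theorem of Hajir, Maire and Ramakrishna [7], and is stated in this form in [12, Proposition 4].

*(ii) A generalization of Sauer's lemma* (see [8]). Say that $T\subseteq\mathbb F_p^D$ *shatters* $L$ coordinates if two distinct values can be chosen at each of them so that all $2^L$ combinations occur in $T$. If $T$ shatters no $L$ coordinates, then

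$$|T|\le\sum_{i<L}\binom Di\binom p2^i\le2^Dp^{2L}.$$

To check this, let $T'$ be the projection of $T$ that deletes the last coordinate. Let $T_{\{a,a'\}}$ contain the vectors of $T'$ that extend both by $a$ and by $a'$. Then $|T|\le|T'|+\sum|T_{\{a,a'\}}|$, and no $T_{\{a,a'\}}$ shatters $L-1$ coordinates. The bound follows by induction on $D$.

Fix $p\in\mathcal P$ with $p>4R$, and fix $s<p$.

*Existence.* We first show that for every $L\ge1$ there is a code of range at most $p^{8(r+2)L}$. Take the field of degree $D$ with $4L\le D<8L$, and let $\mathcal O$ be its ring of integers.

The real embeddings map $\mathcal O$ to a lattice in $\mathbb R^D$ of covolume at most $R^{D/2}$. By averaging, some translate of $[0,p)^D$ contains a set $T$ of at least $(p/\sqrt R)^D$ lattice points. The difference of two distinct elements of $T$ has all its conjugates smaller than $p$ in absolute value. Its norm is thus nonzero and smaller than $p^D$ in absolute value, so the difference is not in $p\mathcal O$.

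It follows that $T$ embeds in $\mathcal O/p\mathcal O\cong\mathbb F_p^D$. The coordinates here are the residues modulo the $D$ prime ideals above $p$. Since

$$|T|>(2\sqrt p)^D\ge2^Dp^{2L},$$

the set $T$ shatters $L$ coordinates. Call the corresponding ideals $\mathfrak p_1,\dots,\mathfrak p_L$.

For $u\in\{0,1\}^L$, choose $\beta_u\in T$ that realizes the combination $u$, and put $\alpha_u=\beta_u-\beta_0$. All conjugates of $\alpha_u$ are smaller than $p$ in absolute value. Moreover $\alpha_u\equiv u_\ell\,\zeta_\ell\pmod{\mathfrak p_\ell}$, where $\zeta_\ell$ is a nonzero residue that does not depend on $u$.

For an array $v$, put $\gamma(v)=\sum_i\prod_j\alpha_{v_{ij}}$. Then

$$\gamma(v)\equiv\zeta_\ell^r\,[v]_\ell\pmod{\mathfrak p_\ell}.$$

As $0\le[v]_\ell\le s<p$, the element $\gamma(v)$ determines $[v]$.

We now pass to ordinary integers. Put $m=(r+2)D$. Because $p$ splits completely, $\mathcal O/\mathfrak p_1^m\cong\mathbb Z/p^m\mathbb Z$. Let $\psi(u)\in\{0,\dots,p^m-1\}$ represent the image of $\alpha_u$ in this ring.

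Suppose that $\psi[v]=\psi[v']$. Then $\gamma(v)-\gamma(v')$ lies in $\mathfrak p_1^m$, so its norm is divisible by $p^m$. Its conjugates are smaller than $2sp^r<p^{r+2}$ in absolute value, so its norm is smaller than $p^m$ in absolute value. Hence $\gamma(v)=\gamma(v')$, and $[v]=[v']$. With $Z=\{\psi[v]:[v]=0\}$ we have a code of range $p^m\le p^{8(r+2)L}$.

*Construction.* Put $L_0=\lceil\frac12\log L\rceil$ and $M_0=p^{8(r+2)L_0}$. As $p$, $r$ and $s$ are fixed, $L\le M_0\le L^{O(1)}$.

We find a code $(\psi_0,Z_0)$ of length $L_0$ and range $M_0$ by exhaustive search. There are $M_0^{2^{L_0}}=2^{O(\sqrt L\log L)}$ maps to try. For each map we check, over all $2^{rsL_0}=L^{O(1)}$ arrays, that those with $[v]=0$ and those with $[v]\ne0$ give disjoint sets of values.

We then compose, as in [3]. Put $g=\lceil L/L_0\rceil$ and $Y=M_0^{r+1}>sM_0^r$. For large $L$ there are at least $Y\ge g$ primes in $(Y,Y^2]$. We can find $g$ of them, $P_1,\dots,P_g$, in time polynomial in $L$.

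Pad $u$ with zeros and cut it into blocks $u^1,\dots,u^g$ of length $L_0$. Let $\psi(u)$ be the nonnegative integer below $M=\prod_jP_j$ that is congruent to $\psi_0(u^j)$ modulo $P_j$ for every $j$. The remainder of $\psi[v]$ modulo $P_j$ is exactly $\psi_0[v^j]$, where $v^j$ is the array of $j$th blocks. So we may take

$$Z=\{0\le z<sM^r:\ z\bmod P_j\in Z_0\text{ for all }j\}.$$

Finally $gL_0\le2L$, so $M\le Y^{2g}\le p^{32(r+1)(r+2)L}$. The claim holds with $B=32r(r+1)(r+2)+1$. QED

**Theorem 3** Suppose that for some $\varepsilon\in(0,1)$ and $c\ge1$ such an algorithm exists for every $d$. Fix $w$ and put $\eta=\varepsilon/(2c+4)$. Take $\Delta$ from the Sparsification Lemma, and take $B$ from Proposition 3 with $r=w+1$.

For a prime $p$ from that proposition, put $d=\lceil p^{1/(2w)}\rceil$, so that $\log p\le2w\log d$. Choose $p$ large enough that

$$d^w<p,\qquad d\ge4h,\qquad 2/d\le\eta,\qquad4Bwh(\log d)/d\le\eta.$$

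Neither $p$ nor $d$ depends on $n$, and $s\le d^w<p$. For large $n$, the bounds (2) give $b\le\eta n$ and

$$|Z|\le sM^r\le p^{BL}\le2^{\eta n}.$$

We can construct the code and list $Z$ in time $2^{\eta n+o(n)}$.

Apply Proposition 1 to a $(w,\Delta)$-formula. For each $i$, list the set $T_i$ of values of $t_i(x)$ over the $2^{|G_i|}$ assignments to $G_i$. Put $\sigma=1/(24M^2)$, and let $K(U_i)$ have the vertices $p_\sigma(t)$ for $t\in T_i$. For each $z\in Z$, add the child $W$ from Proposition 4.

The result is a $d$-star in which $\underline P(W=1)<1/2$ if and only if $F$ takes the value $z$ on $T_1\times\dots\times T_d$. The groups are disjoint, so every point of this product equals $t(x)$ for some $x$. Hence the formula is satisfiable if and only if one of these stars has $\underline P(W=1)<1/2$.

Each star has $N\le2^n$, and it can be written down in time $2^{\eta n}n^{O(1)}$, which also bounds $S$. We can thus decide satisfiability of $w$-CNF formulas in time

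$$2^{2\eta n}\,2^{(1-\varepsilon)n}\,2^{c\eta n}\,2^{o(n)}=2^{(1-\varepsilon/2)n+o(n)}.$$

This holds for every $w$, contradicting SETH. QED

**Theorem 4** We first solve the threshold problem. This amounts to deciding whether some selection makes

$$\Phi=P(X_q=x_q,\mathbf e)-\rho\,P(\mathbf e)$$

negative.

Form the factor graph, with one node for each variable and one for each table $p(X_i|\Pi_i)$. Multiply the table of each observed variable by the indicator of its observed value. Multiply the table of $X_q$ by $I(X_q=x_q)-\rho$. Regard each variable node as an equality constraint on its incident edges. If its degree exceeds three, replace it by a tree of equality constraints of degree three.

We obtain a tree of maximum degree at most $d+1$, in which each edge takes at most three values. The number $\Phi$ is the sum, over all values of the edges, of the product of all factors.

Let $n_v$ be the number of selections at node $v$, with $n_v=1$ at equality constraints. Then $\prod_vn_v=N$. Take a centroid $v$ of the tree for the weights $\log n_v$. Its removal leaves at most $d+1$ branches, each with at most $\sqrt N$ selections. Let $N_1$ be the largest of these numbers. Since $n_vN_1^{d+1}\ge N$, one of the following cases applies.

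*Case $n_v\ge N^{1/(d+2)}$.* Enumerate the $N/n_v$ selections outside $v$. For each of them, $\Phi$ is a linear function of the table at $v$, and propagation gives its coefficients in polynomial time. The local sets at $v$ are separately specified, so we minimize $\Phi$ by scanning each of them in turn.

*Case $N_1\ge N^{1/(d+2)}$.* Cut the edge that leads to the largest branch. Then $\Phi$ is the inner product of two messages in $\mathbb Q^3$, one determined by the selection in that branch and the other by the selection outside it.

Compute the $N_1$ messages of the branch, their convex hull, and its Dobkin–Kirkpatrick hierarchy [5]. This takes $O(N_1\log N_1)$ arithmetic operations once the messages are known. It allows any linear function to be minimized over the hull in $O(\log N_1)$ operations; if the hull is planar, binary search does the same. Make one such query for each of the $N/N_1$ selections outside the branch.

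We have $N_1\le\sqrt N$ and $\log N\le S$, and all numbers involved have polynomially many bits. Both cases therefore take time $N^{1-1/(d+2)}S^{O(1)}$, with a polynomial that does not depend on $d$.

The lower probability is a fraction whose denominator is at most the product of all denominators in the input, hence at most $2^S$. Bisection with $O(S)$ thresholds, followed by a continued fraction expansion, recovers it exactly. QED

## References

[1] C. Calabro, R. Impagliazzo, and R. Paturi. A duality between clause width and clause density for SAT. *IEEE Conference on Computational Complexity*, 2006.

[3] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020. arXiv:1802.02325.

[4] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. *International Joint Conference on Artificial Intelligence*, 2005.

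[5] D. P. Dobkin and D. G. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. *International Colloquium on Automata, Languages and Programming*, 1990.

[6] E. Fagiuoli and M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106, 1998.

[7] F. Hajir, C. Maire, and R. Ramakrishna. Cutting towers of number fields. *Annales Mathématiques du Québec*, 45, 2021.

[8] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71, 1995.

[9] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21, 1974.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

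[12] S. Lee, C. Pohoata, and D. G. Zhu. The Minkowski grid has robustly many repeated distances. arXiv:2607.05374, 2026.

[13] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014. Conference version: arXiv:1309.6845.

[14] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53, 2012.

[15] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21, 2004.

[16] J. C. F. da Rocha and F. G. Cozman. Inference with separately specified sets of probabilities in credal networks. *Conference on Uncertainty in Artificial Intelligence*, 2002. arXiv:1301.0597.

[17] J. C. F. da Rocha, F. G. Cozman, and C. P. de Campos. Inference in polytrees with sets of probabilities. *Conference on Uncertainty in Artificial Intelligence*, 2003. arXiv:1212.2458.

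[18] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[19] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *ACM-SIAM Symposium on Discrete Algorithms*, 2018.
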